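# Teacher Handover: A Short Coupling Proof of the KL Bound for On-Policy Flow Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation trains a flow policy to match a teacher's velocity at the states of its own sampler. Kim et al. justify this loss in DelayOPSD by showing that the KL divergence between two Euler samplers is at most $\sqrt{B\ell/(1-\rho)}$, where $\ell$ is the loss, $B$ bounds the score gap, and $\rho$ is the step size times the Lipschitz constant. Their proof passes through two continuity equations and a cited KL evolution identity, whose boundary terms are assumed to vanish. We give a self-contained proof by a **teacher handover**, in which the teacher finishes a step that the student has started. Its tools are one Lipschitz estimate and the inequality $a\le e^a-1$. It gives the same constant, uses no continuity equation or integration by parts, and removes the assumption on boundary terms.

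## 1. Introduction

A flow-based policy turns Gaussian noise into a chunk of robot actions through a few Euler steps. DelayOPSD [6] trains such a policy to act on a delayed observation by distilling a teacher that sees the current one. Its analysis has two parts. The first is the chain rule, which splits the KL between trajectories into KLs between chunks [6, Theorem 1]. The second, which is the main estimate, bounds the KL between chunks by the training loss [6, Theorem 2].

However, the proof of this estimate is indirect. It constructs a time-dependent velocity field for each sampler, verifies that the densities solve continuity equations, and invokes a formula for the derivative of their KL. That formula rests on integration by parts over the whole space, whose validity becomes a hypothesis of the theorem.

Here, we work with the samples themselves. If the teacher takes over from the student partway through a step, the KL to the teacher stops changing. Gibbs' inequality then bounds the actual growth of the KL by the difference of one function, the log-likelihood ratio, at two nearby points. The gradient of this function is the score gap, and the distance between the points is controlled by the velocity error. These are the two factors in the bound.

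We make two contributions:

- **An elementary proof at full strength.** Two short lemmas give the bound with its original loss, score gap and constant (Sec. A.2).
- **One hypothesis fewer.** The integrability condition in [6, Assumption 3] is not needed.

## 2. Related Work

**KL along deterministic flows.** Lu et al. [7, Sec. 3] express the KL error of a diffusion ODE as an integrated product of velocity and score errors, and apply Cauchy–Schwarz. Albergo et al. [1, Lemma 2.21] state the identity for general transport equations, and Chen et al. [3, Lemma C.4] use the same calculation for an interpolated discrete sampler. Kim et al. [6] take it from Su et al. [10, Lemma 3.1] and apply it to two Euler chains. Huang et al. [5] obtain KL bounds from Hölder conditions on the divergences of the fields, and show that Lipschitz bounds alone do not suffice.

**Entropy bounds from couplings.** Polyanskiy and Wu [8, Proposition 1] bound an entropy difference by discarding a nonnegative KL and comparing a log-density at two coupled points. A similar convexity argument bounds the Wasserstein slope of entropy by Fisher information [2]. This is the idea we borrow. Its infinitesimal counterpart is the removal of the mean-zero score term from variational gradients [9]. Switching dynamics partway along a path is also the classical way to analyze ODE solvers [4].

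In contrast to [6], we apply this coupling argument directly to partial Euler steps. The theorem, the interpolation that defines its score gap, and the Lipschitz calculation in our Lemma 1 are due to [6].

## 3. Preliminaries

**Delayed execution.** An episode has $M$ replanning steps. At step $j$ the student draws an action suffix $a_j\in\mathbb R^d$ from $\pi_\theta(\cdot\mid c_j)$, where the context $c_j$ contains an earlier observation and the committed actions. The teacher draws it from $\pi_T(\cdot\mid o_j)$, where $o_j$ is the observation at execution time. The resulting trajectory laws $P_\theta$ and $P_*$ have the same initial law and environment kernels. Steps after termination contribute zero to all sums.

**Euler samplers.** Fix $(c,o)$. As in [6, Sec. B.8], we rescale coordinates so that the weighted norm of the loss is the Euclidean norm $|\cdot|$. Gradients and Lipschitz constants refer to these coordinates. Put $h=1/N$ and $\tau^n=nh$. Starting from the same nondegenerate Gaussian law, the samplers run

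$$
X^{n+1}=X^n+h\,v_S(X^n,\tau^n),\qquad Y^{n+1}=Y^n+h\,v_T(Y^n,\tau^n),
$$

and return $X^N\sim\pi_\theta(\cdot\mid c)$ and $Y^N\sim\pi_T(\cdot\mid o)$. Each velocity depends only on the suffix and the time, which is the closed-suffix assumption of [6].

**Assumption 1 (Smoothness).** The fields $v_S(\cdot,\tau^n)$ and $v_T(\cdot,\tau^n)$ are $C^2$ and $L$-Lipschitz, and $\rho=hL<1$.

**Partial steps.** Within step $n$ we write $X=X^n$, $u=v_S(\cdot,\tau^n)$, $v=v_T(\cdot,\tau^n)$ and $\delta=u-v$. For $r\in[0,h]$, let

$$
S_r=\mathrm{id}+ru,\qquad T_r=\mathrm{id}+rv,\qquad X_r=S_rX .
$$

Let $p_r$ and $q_r$ be the densities of $X_r$ and $T_rY^n$, and put $g_r=\log(p_r/q_r)$.

These objects are well defined. By the contraction principle, $S_r$ and $T_r$ are bijections with $(1-\rho)^{-1}$-Lipschitz inverses. The inverses are $C^2$ in $(r,x)$ by the inverse function theorem. Since $p_r=(p_0/\det DS_r)\circ S_r^{-1}$, and likewise for $q_r$, induction on $n$ shows that both densities are positive and $C^1$ in $(r,x)$.

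**Loss and score gap.** Step $n$ contributes

$$
\ell_n=h\,\mathbb E|\delta(X)|^2,\qquad \mathcal I_n=\int_0^h\mathbb E|\nabla g_r(X_r)|^2\,dr
$$

to the loss $\ell(c,o)=\sum_n\ell_n$ and the score gap $\mathcal I(c,o)=\sum_n\mathcal I_n$. The loss is finite because $\delta(X)$ is a Lipschitz function of a Gaussian vector.

**Assumption 2 (Score gap).** $\mathcal I(c,o)\le B$ for the pairs $(c,o)$ under consideration.

## 4. Teacher Handover

### 4.1. Finishing a step with the teacher

The map $T_{s\to r}=T_r\circ T_s^{-1}$ moves the teacher from time $s$ to time $r$. It carries $q_s$ to $q_r$, and its inverse is $T_{r\to s}$. Applying it to the student's state gives the *handover state*

$$
W=T_{s\to r}X_s .
$$

Let $\tilde p$ be the density of $W$. A bijection preserves KL, so whenever the terms are finite,

$$
\mathrm{KL}(p_s\|q_s)=\mathrm{KL}(\tilde p\|q_r)=\mathbb E\,g_r(W)+\mathrm{KL}(\tilde p\|p_r).
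$$

The last term is nonnegative, and therefore

$$
\mathrm{KL}(p_r\|q_r)-\mathrm{KL}(p_s\|q_s)\le\mathbb E\big[g_r(X_r)-g_r(W)\big]. \tag{1}
$$

The proof divides this inequality by $r-s$ and lets $s\uparrow r$. A cutoff keeps that limit on a compact set.

### 4.2. Theoretical analysis

We keep the theorem numbering of [6].

**Physical time.** The first statement is the chain rule. We include its usual proof for completeness (Sec. A.1).

**Theorem 1.** *If the sampler noise at each replanning step is independent of the past and of the environment, and both suffix laws have positive densities, then*

$$
\mathrm{KL}(P_\theta\|P_*)=\sum_{j=1}^M\mathbb E_{P_\theta}\,\mathrm{KL}\big(\pi_\theta(\cdot\mid c_j)\,\|\,\pi_T(\cdot\mid o_j)\big).
$$

**Denoising time.** The second statement is the main estimate, which we prove by handover (Sec. A.2).

**Theorem 2.** *Under Assumptions 1 and 2,*

$$
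\mathrm{KL}\big(\pi_\theta(\cdot\mid c)\,\|\,\pi_T(\cdot\mid o)\big)\le\sqrt{\frac{B\,\ell(c,o)}{1-\rho}} .
$$

**From the bounds to success.** Let $J_\theta$ and $J^*$ be the success probabilities under $P_\theta$ and $P_*$, and let $\bar\ell=M^{-1}\sum_j\mathbb E_{P_\theta}\ell(c_j,o_j)$. The success-gap bound of [6] follows under the same reduced hypotheses (Sec. A.3):

$$
|J^*-J_\theta|\le\sqrt{\frac M2}\,\Big(\frac{B\,\bar\ell}{1-\rho}\Big)^{1/4}. \tag{2}
$$

## 5. Comparison with the Prior Proof

Both proofs of Theorem 2 use invertibility of partial steps, a Lipschitz estimate and Cauchy–Schwarz. Table 1 lists the remaining ingredients.

**Table 1. What each proof needs.**

| Ingredient | Kim et al. [6] | Handover |
|---|---|---|
| Interpolating velocity fields | Constructed for both samplers | Not used |
| Continuity equations | Verified for both samplers | Not used |
| Growth of the KL | Cited identity, from integration by parts | One substitution and $a\le e^a-1$ |
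| Behavior at infinity | Assumed | Controlled by the same Lipschitz estimate |

## 6. Conclusion

Letting the teacher finish the student's step reduces the KL bound of DelayOPSD to Gibbs' inequality and the distance between two coupled samples. The resulting proof keeps the original constant and needs no condition on boundary terms.

## References

[1] M. S. Albergo, N. M. Boffi and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.

[2] L. Ambrosio, N. Gigli and G. Savaré. Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below. *Inventiones Mathematicae*, 195, 2014.

[3] S. Chen, G. Daras and A. G. Dimakis. Restoration-degradation beyond linear diffusions: A non-asymptotic analysis for DDIM-type samplers. arXiv:2303.03384, 2023.

[4] E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 2nd edition, 1993.

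[5] D. Huang, T. Li and J. Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058.

[6] H. Kim, J. Kim, S. Park, C. Moon, Y. Oh, Y. Jun, K. Choi and J. C. Ye. DelayOPSD: On-policy self-distillation from a synchronous teacher for real-time asynchronous policies. arXiv:2611.30534, 2026.

[7] C. Lu, K. Zheng, F. Bao, J. Chen, C. Li and J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. In *ICML*, 2022.

[8] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. arXiv:1504.04419, 2015.

[9] G. Roeder, Y. Wu and D. Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. In *NeurIPS*, 2017.

[10] M. Su, J. Y.-C. Hu, S. Pi and H. Liu. On flow matching KL divergence. arXiv:2511.05480, 2025.

## A. Proofs

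For positive densities $p$ and $q$, the negative part of $\log(p/q)$ is at most $q/p$, so its mean under $p$ is at most one. We use this in both Sec. A.1 and Sec. A.2.

### A.1. Proof of Theorem 1

By independence of the noise, the conditional law of $a_j$ given the history and $o_j$ is $\pi_\theta(\cdot\mid c_j)$ under $P_\theta$ and $\pi_T(\cdot\mid o_j)$ under $P_*$. All other kernels agree, so

$$
\log\frac{dP_\theta}{dP_*}=\sum_{j=1}^M\log\frac{\pi_\theta(a_j\mid c_j)}{\pi_T(a_j\mid o_j)} .
$$

Each term has an integrable negative part. Take expectations term by term, conditioning the $j$-th term on the history and $o_j$. ∎

### A.2. Proof of Theorem 2

**Idea of the proof.** Lemma 1 bounds the distance between the two points in Eq. (1). Lemma 2 proves Eq. (1) with a cutoff and integrates it over one Euler step. We fix that step and use the notation of Sec. 3.

**Lemma 1 (Handover distance).** *For all $r,s\in[0,h]$, in either order,*

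$$
|X_r-T_{s\to r}X_s|\le\frac{|r-s|\,|\delta(X)|}{1-sL}.
$$

*Proof.* Put $Z=T_s^{-1}X_s$ and $b=u(X)-v(Z)$. The equation $Z+sv(Z)=X+su(X)$ gives $Z-X=sb$. Hence $X_r-T_rZ=(r-s)b$, and

$$
|b|\le|\delta(X)|+|v(X)-v(Z)|\le|\delta(X)|+sL|b|. \qquad ∎
$$

**Lemma 2 (One Euler step).**

$$
\mathrm{KL}(p_h\|q_h)\le\mathrm{KL}(p_0\|q_0)+\sqrt{\ell_n\mathcal I_n/(1-\rho)} .
$$

*Proof.* For $\varepsilon>0$, let

$$
\chi(x)=\max\{1-\varepsilon|x|,0\},\qquad D(r)=\mathbb E\big[\chi(X)\,g_r(X_r)\big].
$$

Since $\chi$ has compact support, $D$ is $C^1$ on $[0,h]$.

Fix $s<r$, and put $W=T_{s\to r}X_s$ and $\psi=\chi\circ S_s^{-1}$. Then $\psi(X_s)=\chi(X)$, and $\psi$ is $\varepsilon/(1-\rho)$-Lipschitz. Because $T_{s\to r}$ carries $q_s$ to $q_r$,

$$
\mathbb E\big[\chi(X)\,e^{g_r(W)-g_s(X_s)}\big]
=\int\psi\,\big(e^{g_r}\circ T_{s\to r}\big)\,q_s
=\int(\psi\circ T_{r\to s})\,e^{g_r}q_r
=\mathbb E\,\psi(T_{r\to s}X_r).
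$$

Apply $a\le e^a-1$, and then Lemma 1 with $r$ and $s$ exchanged. With $C=\mathbb E|\delta(X)|/(1-\rho)^2$, this gives

$$
\mathbb E\big[\chi(X)\big(g_r(W)-g_s(X_s)\big)\big]
\le\mathbb E\big[\psi(T_{r\to s}X_r)-\psi(X_s)\big]
\le C\varepsilon\,(r-s).
$$

We have thus proved the cutoff form of Eq. (1):

$$
D(r)-D(s)\le\mathbb E\big[\chi(X)\big(g_r(X_r)-g_r(W)\big)\big]+C\varepsilon\,(r-s). \tag{3}
$$

As $s\uparrow r$, Lemma 1 gives $W\to X_r$ uniformly for $X$ in the support of $\chi$. Since $g_r$ is $C^1$, we have $g_r(X_r)-g_r(W)\le(|\nabla g_r(X_r)|+o(1))\,|X_r-W|$ uniformly there. Dividing Eq. (3) by $r-s$ and using Lemma 1 and $\chi\le1$, we obtain

$$
D'(r)\le\frac{\mathbb E\big[|\delta(X)|\,|\nabla g_r(X_r)|\big]}{1-rL}+C\varepsilon .
$$

Integrate over $r$ and apply Cauchy–Schwarz. Since $\int_0^h(1-rL)^{-2}dr=h/(1-\rho)$,

$$
D(h)\le D(0)+\sqrt{\ell_n\mathcal I_n/(1-\rho)}+C\varepsilon h .
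$$

Finally let $\varepsilon\downarrow0$, so that $\chi\uparrow1$. Monotone convergence, applied to the positive part and to the integrable negative part of $g_r(X_r)$, gives $D(r)\to\mathrm{KL}(p_r\|q_r)$ for $r=0$ and $r=h$. ∎

**Theorem 2 (restated).** *Under Assumptions 1 and 2, $\mathrm{KL}\big(\pi_\theta(\cdot\mid c)\,\|\,\pi_T(\cdot\mid o)\big)\le\sqrt{B\,\ell(c,o)/(1-\rho)}$.*

*Proof.* The laws of $X^0$ and $Y^0$ coincide. Applying Lemma 2 to each of the $N$ steps and then Cauchy–Schwarz,

$$
\mathrm{KL}\big(\pi_\theta(\cdot\mid c)\,\|\,\pi_T(\cdot\mid o)\big)
\le\sum_{n=0}^{N-1}\sqrt{\frac{\ell_n\mathcal I_n}{1-\rho}}
\le\sqrt{\frac{\ell(c,o)\,\mathcal I(c,o)}{1-\rho}}
\le\sqrt{\frac{B\,\ell(c,o)}{1-\rho}} . \qquad ∎
$$

### A.3. Proof of the success-gap bound

Pinsker's inequality states that $2|P(A)-Q(A)|^2\le\mathrm{KL}(P\|Q)$ for every event $A$. Take $A$ to be success. By Theorems 1 and 2 and concavity of the square root,

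$$
2|J^*-J_\theta|^2\le\sum_{j=1}^M\mathbb E_{P_\theta}\sqrt{\frac{B\,\ell(c_j,o_j)}{1-\rho}}\le M\sqrt{\frac{B\,\bar\ell}{1-\rho}} ,
$$

which is Eq. (2). ∎

## B. Limitations

**Remaining assumptions.** As in [6], the score-gap bound $B$ and the condition $\rho<1$ are hypotheses. We do not verify them for trained policies.
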